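# The Capacity–Distortion Function of Joint Message and State Communication Under Jamming with Zero-Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message and helps the receiver estimate the i.i.d. state of a finite channel under arbitrarily varying jamming. We study this tradeoff for nonsymmetrizable channels with a noiseless feedback link of zero rate. The jammer may know the state sequence, or a noisy version of it, in advance, but it observes neither the transmission nor the link. For strictly causal state observation and an unconstrained jammer, the capacity–distortion function equals the single-letter function of the worst memoryless jammer. For a jammer with a cost budget, that formula is false in general. We find the correct one when each state must be estimated within $o(n)$ channel uses. It is given by the largest minorant of a single-letter Lagrangian that is convex separately in the budget and in the weight of the distortion. For noncausal observation and an unconstrained jammer, the problem reduces exactly to the one without jamming. All codes are deterministic, and the number of feedback bits depends on the accuracy but not on the block length. An example, solved in closed form, lies strictly between the value without feedback and the value of the worst memoryless jammer.

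## I. Introduction

Integrated sensing and communication asks one signal both to carry data and to reveal the environment. A basic model is a channel with a random state, whose receiver decodes a message and reconstructs the state within a given distortion. This tradeoff was studied for Gaussian channels in [2]. Choudhuri, Kim and Mitra [3] determined it for all finite channels whose encoder observes the state strictly causally or causally. Output feedback was added in [4], [5].

Chen and Boche [1] asked what remains of the tradeoff on an arbitrarily varying channel (AVC). For strictly causal observation, average error and a nonsymmetrizable channel, they give the lower bound
$$\max\Big\{\min_{Q_J}I(X;Y)+\min_{Q_J}I(U;Y|X)-I(U;S|X)\Big\}.\tag{1}$$
Here one test channel must meet the distortion constraint for every jamming distribution $Q_J$, together with a further nonsymmetrizability condition. They give related bounds for noncausal observation and for maximal error, and they close by asking about a jammer that knows the state.

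The natural upper bound fixes a memoryless jammer and lets the code adapt to it. For messages alone this bound is the random-code capacity, with or without a cost constraint on the jammer [6], [7]. With two objectives, the minimax argument behind these results breaks down, because the jammer can threaten the rate with one strategy and the distortion with another. A similar gap occurs in arbitrarily varying source coding [11]. To our knowledge, no matching bounds were known for general distortion measures.

We give the receiver a feedback link of zero rate. Such a link raises neither the random-code capacity of an AVC nor, by Lemma 1 below, the function of [3]. In the combined problem it does help, and it allows an exact solution. For nonsymmetrizable channels we prove the following.

1. For strictly causal observation and the unconstrained jammer of [1], the worst memoryless jammer determines the capacity–distortion function (Theorem 2).
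2. For strictly causal observation, a jammer with a budget, and estimates of lag $o(n)$, the function is given by a biconvex envelope (Theorem 3). This is the main result. It can be strictly below the value of the worst memoryless jammer (Section III).
3. For noncausal observation and an unconstrained jammer, a rate–distortion pair with positive rate is achievable exactly when it is achievable against each memoryless jammer separately (Theorem 4).

All three results allow a jammer that knows the state, so they answer the closing question of [1] in the presence of the link. Message transmission against such a jammer, with shared randomness, is treated in [10]. We do not determine the function without feedback.

Several ideas come from earlier work. Low-rate feedback was used to adapt to arbitrary channel sequences in [12], [13], with rate as the only objective. Our rule for steering two objectives is in the spirit of Blackwell's approachability [14], and the attack with two continuations in Section III resembles one in [15]. Biconvexity appears in repeated games [16] and in interactive source coding [17]. Martingales of weights appear in games with incomplete information [18]. Choosing a time scale at random is a device from sequence prediction [19], [20]. We combine it with Ahlswede's random permutation and elimination techniques [9], [21]. The central new step is the converse in Appendix B. It shows that a jammer whose choice of objective follows a random walk forces every code with small lag down to the biconvex envelope.

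Section II contains the model and the results, Section III the example, and Section IV the conclusion. The theorems are proved in the appendices.

## II. Models and Results

All alphabets are finite, logarithms are binary, and $[a]^+=\max\{a,0\}$. For $\beta\in[0,1]$ we write
$$\langle r,\delta\rangle_\beta=(1-\beta)r-\beta\delta .$$

### A. Channel Model

The pairs $(S_i,V_i)$ are i.i.d. with distribution $Q_{SV}$, whose marginals are positive. Here $S_i$ is the state and $V_i$ is the jammer's view of it. The channel $W(y|x,s,j)$ is memoryless. The distortion function is $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$.

Jamming letters have costs $l(j)\in[0,1]$ with $\min_j l(j)=0$, and the budget is $\Lambda\in(0,1]$. A *jamming strategy* maps each $v^n$ to a sequence $j^n$ with $\sum_i l(j_i)\le n\Lambda$. Randomized strategies are mixtures of these. The jammer of [1] has $\Lambda=1$ and constant $V$. The jammer that knows the state has $V=S$.

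**Definition 1.** A code of length $n$ with strictly causal observation consists of

- a message set $\mathcal M$;
- feedback maps $\Phi_i=\phi_i(Y^i)\in\mathcal F_i$, which use $B=\sum_i\log|\mathcal F_i|$ bits in total;
- encoders $X_i=f_i(M,S^{i-1},\Phi^{i-1})$;
- a message decoder $\hat M(Y^n)$ and a state estimator $\hat S^n(Y^n)$.

All maps are deterministic. The code has *lag* $b$ if each $\hat S_i$ depends only on the outputs up to time $i+b$. For noncausal observation, $S^{i-1}$ is replaced by $S^n$.

**Definition 2.** A pair $(R,D)$ with $R>0$ and $D\ge0$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code with $\log|\mathcal M|\ge n(R-\epsilon)$ and $B\le\epsilon n$ satisfies
$$\Pr\{\hat M\ne M\}\le\epsilon,\qquad \frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D+\epsilon\tag{2}$$
for a uniform message and every jamming strategy. The pair is *timely achievable* if the lag can also be kept below $\epsilon n$. Under the *maximal error criterion*, (2) must hold for each message separately.

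For strictly causal observation, $C(D,\Lambda)$ and $C^{\rm t}(D,\Lambda)$ are the suprema of the achievable and the timely achievable rates. They are zero if there are no such rates. The block Markov scheme of [1] is timely when it uses many blocks, since it reconstructs each block of states at the end of the next block.

**Definition 3.** Let $\bar W(y|x,v,j)=\sum_sQ_{S|V}(s|v)W(y|x,s,j)$. The channel is *nonsymmetrizable* if there is no kernel $\Theta(j|v,x')$ for which
$$\sum_{v,j}Q_V(v)\,\Theta(j|v,x')\,\bar W(y|x,v,j)\tag{3}$$
is symmetric in $(x,x')$ for every $y$.

For constant $V$ this is the nonsymmetrizable-$\mathcal X$ condition of [1], [8]. We assume nonsymmetrizability throughout.

### B. Memoryless Jamming

A memoryless jammer $q(j|v)$ induces the state-dependent channel
$$w_q(y|x,s)=\sum_{v,j}Q_{V|S}(v|s)\,q(j|v)\,W(y|x,s,j).$$
These channels form a polytope $\mathcal W$. Let $\ell(w)$ be the least expected cost of a $q$ with $w_q=w$. The function $\ell$ is convex and piecewise linear, hence Lipschitz, and it vanishes somewhere.

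A *test channel* $P$ consists of $Q_X$, $Q_{U|XS}$ and a function $h:\mathcal U\times\mathcal X\times\mathcal Y\to\hat{\mathcal S}$. Under the distribution $Q_XQ_SQ_{U|XS}\,w$, put
$$\rho(P,w)=I(U,X;Y)-I(U;S|X),\qquad \Delta(P,w)=\mathbb E\,d(S,h(U,X,Y)).$$

**Theorem 1** ([3, Theorem 2]). *For a fixed channel $w$ with strictly causal observation, no jammer and no feedback, the capacity–distortion function is $\max\{\rho(P,w):\Delta(P,w)\le D\}$.*

Define
$$\mathcal R(w)=\{(r,\delta):\ 0\le r\le\rho(P,w),\ \Delta(P,w)\le\delta\le d_{\max}\text{ for some }P\},$$
$$\psi(w,\beta)=\max_{(r,\delta)\in\mathcal R(w)}\langle r,\delta\rangle_\beta .$$
We use three elementary facts.

- Placing a time-sharing index in $U$ averages $\Delta$ and gives at least the average of $\rho$. Hence $\mathcal R(w)$ is convex.
- By the support lemma, $|\mathcal U|\le|\mathcal S|+2$ suffices. Hence $\Gamma=\{(w,r,\delta):w\in\mathcal W,\ (r,\delta)\in\mathcal R(w)\}$ is compact.
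- The number $C_0=\min_{w\in\mathcal W}\max_{Q_X}I(X;Y)$ is positive. Otherwise some kernel not depending on $x'$ would make (3) symmetric.

### C. Main Results: Strictly Causal Observation

**Theorem 2.** *For a nonsymmetrizable channel with zero-rate feedback and an unconstrained jammer,*
$$C(D,1)=C^{\rm t}(D,1)=\Big[\inf_{w\in\mathcal W}\ \max_{P:\,\Delta(P,w)\le D}\ \big\{I(U,X;Y)-I(U;S|X)\big\}\Big]^+,$$
*where an empty maximum is $-\infty$.*

In contrast with (1), a single jamming distribution governs all terms and the distortion constraint. The test channel is chosen after that distribution, and no symmetrizability condition is placed on $U$.

For a jammer with a budget, define on $[0,\infty)\times[0,1]$
$$\Psi(\lambda,\beta)=\inf_{w:\ \ell(w)\le\lambda}\psi(w,\beta).$$
Call a function *biconvex* if it is convex in $\lambda$ for each $\beta$ and convex in $\beta$ for each $\lambda$. Let $\breve\Psi$ be the largest biconvex function below $\Psi$. It is the decreasing limit obtained by taking convex envelopes alternately in the two variables.

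**Theorem 3.** *For a nonsymmetrizable channel with zero-rate feedback and any $\Lambda\in(0,1]$, a pair $(R,D)$ with $R>0$ is timely achievable if and only if*
$$(1-\beta)R-\beta D\le\breve\Psi(\Lambda,\beta)\quad\text{for all }\beta\in[0,1].\tag{4}$$
*Equivalently,*
$$C^{\rm t}(D,\Lambda)=\Big[\inf_{0\le\beta<1}\frac{\breve\Psi(\Lambda,\beta)+\beta D}{1-\beta}\Big]^+ .$$

The converses of Theorems 2 and 3 are proved in Appendix B, and the direct parts in Appendix C. The two forms of Theorem 3 agree because, by convexity, the constraint at $\beta=1$ follows from the others.

Replacing $\breve\Psi$ by $\Psi$ in (4) gives the region of the worst memoryless jammer. The difference between the two is the cost of not knowing what the jammer will do later. During a burst, the encoder must decide whether to give up rate or accuracy. The jammer can then attack whichever of the two was given up.

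**Remark 1.** Two degenerate cases recover known results.

- If $|\mathcal J|=1$, then $\Psi$ is already biconvex and we obtain the formula of Theorem 1.
- The function $\Psi(\lambda,0)=\min_{\ell(w)\le\lambda}\max_{Q_X}I(X;Y)$ is convex, so $\langle\Psi(\lambda,0),d_{\max}\rangle_\beta$ is a biconvex minorant of $\Psi$. For $D\ge d_{\max}$ the formula therefore equals $\Psi(\Lambda,0)$. For constant $V$, this is the constrained random-code capacity of [7].

### D. Main Results: Noncausal Observation and Maximal Error

**Theorem 4.** *Consider a nonsymmetrizable channel with zero-rate feedback, noncausal observation and an unconstrained jammer. A pair $(R,D)$ with $R>0$ is achievable if and only if, for every $w\in\mathcal W$, it is achievable on the fixed channel $w$ with noncausal observation and without feedback.*

The proof is in Appendix D. No general single-letter formula is known for a fixed channel with noncausal observation [5]. Theorem 4 shows that, given the link, jamming adds nothing to that difficulty.

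**Corollary 1.** *In Theorems 2–4, for each $\epsilon$ the number of feedback bits can be bounded independently of $n$. If $H(S|V)>0$, the three theorems also hold under the maximal error criterion.*

This follows from the construction in Appendix C.

## III. A Ternary Jammer

Let $V$ be constant and let $S$ be uniform on 32 letters. The estimator may guess or abstain. The distortion is 0 for a correct guess, 1 for abstaining and 2 for a wrong guess.

The input is either a two-bit data word or a probe $*$. For a probe, the channel substitutes a uniformly random data word. The output is $Y=(J,Y',Y'')$, as follows.

| $j$ | cost | $Y'$ | $Y''$ |
|---|---|---|---|
| 1 | 0 | first data bit | $S$ |
| 2 | 0 | both data bits | $S$ if $X=*$, otherwise an independent copy of $S$ |
| 3 | 1 | first data bit | $S$ if $X=*$, otherwise an independent copy of $S$ |

The inputs $00$ and $11$ never produce the same output, so the channel is nonsymmetrizable.

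**Corollary 2.** *For this channel,*
$$C(D,\Lambda)=C^{\rm t}(D,\Lambda)=\min\Big\{1,\ (2-\Lambda)D,\ D+\frac{1-\Lambda}2\Big\}.$$
*The worst memoryless jammer within the budget gives $\min\{1,(2-\Lambda)D\}$. Without feedback, no rate above $4D/3$ is achievable.*

At $\Lambda=1/2$ and $D=2/3$, the rate is at most $8/9$ without feedback, exactly $11/12$ with the link, and $1$ against the worst memoryless jammer.

*Proof.* Let $q=(q_1,q_2,q_3)$, so that $\ell(w_q)=q_3$, and let $u=\Pr\{X\ne*\}$. We have $\rho=I(X;Y)-I(U;S|X,Y)$ and $I(X;Y)\le u(1+q_2)$.

For every $\hat s$, $\mathbb E\,2^{4(1-d(S,\hat s))}\le1$. By the variational formula for divergence, any estimate of a uniform $S$ therefore satisfies $I(S;\hat S)\ge4(1-\mathbb Ed)$. On the event $\{X\ne*,\,J\ne1\}$ the state is uniform given $(X,Y)$. Hence $I(U;S|X,Y)\ge4[u(1-q_1)-\Delta]^+$, and
$$\rho(P,w_q)-\mu\Delta(P,w_q)\le u\,[\,1+q_2-\mu(1-q_1)\,],\qquad 0\le\mu\le4.\tag{5}$$

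*Memoryless jammers.* A constant $U$ and uniform data words attain the pair $(u(1+q_2),\,u(1-q_1))$. Moreover $1+q_2\ge(2-q_3)(1-q_1)$. So if $q_3\le\lambda\le1$, the rate $\min\{1,(2-\lambda)\delta\}$ is available at distortion $\delta$. By (5), the jammers $(1,0,0)$ and $(0,1-\lambda,\lambda)$ show that this is the worst memoryless value.

*Achievability.* For $\lambda\le1$, the three points
$$(0,0),\qquad(1-\lambda/2,\ 1/2),\qquad(1,\ (1+\lambda)/2)$$
thus lie in every $\mathcal R(w_q)$ with $q_3\le\lambda$. Extend them as constants for $\lambda>1$. The form $\langle\cdot,\cdot\rangle_\beta$ evaluated at each of them is a biconvex minorant of $\Psi$. Their convex hull at $\lambda=\Lambda$ therefore satisfies (4), which gives the claimed rate.

*Converse.* No restriction on the lag is needed. The first two terms follow from Lemma 1 applied to memoryless jammers of cost below $\Lambda$. For the third, let the jammer use letter 3 in the first $\lfloor n\Lambda\rfloor$ slots, and then either letter 1 throughout or letter 2 throughout. The expected number $na$ of data inputs in the first part is the same for both continuations. Lemma 1 and (5), with $\mu=0$ and $\mu=2$ respectively, give
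$$R\le a+1-\Lambda+o(1),\qquad R-2D\le-a+o(1).$$
Adding these gives the third term.

*No feedback.* The frequency $u$ of data inputs now does not depend on the jammer. The constant letters 1 and 2, with $\mu=0$ and $\mu=4$, give $R\le u+o(1)$ and $R-4D\le-2u+o(1)$. Hence $R\le4D/3$. ∎

If letter 3 is deleted, the jammer is unconstrained. Theorem 2 then gives $\min\{1,2D\}$, while the bound $4D/3$ without feedback remains valid. So the link also strictly helps in the model of [1].

## IV. Conclusion

For nonsymmetrizable channels with zero-rate feedback, robust joint message and state communication has an exact solution. An unconstrained jammer is no worse than the worst memoryless one. A jammer with a budget can be worse, and for strictly causal observation and timely estimation its effect is exactly the passage from $\Psi$ to $\breve\Psi$.

The function without feedback is not determined here. Neither is the function for a budgeted jammer with unrestricted lag. In that case Theorem 3 is a lower bound, and the encoder might gain by postponing descriptions until it has seen more of the attack.

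## Appendix A: Two Auxiliary Lemmas

Constants in $O(\cdot)$ depend only on the channel model. The first lemma extends the converse of [3] to low-rate feedback and to an arbitrary past $G$.

**Lemma 1.** *Let $G$ be a finite random variable independent of the i.i.d. states $S^N$. Let $X_i=f_i(G,S^{i-1},\Phi^{i-1})$, let $Y_i$ be drawn from $w_i(\cdot|X_i,S_i)$ with $w_i\in\mathcal W$, and let $\Phi_i=\phi_i(G,Y^i)$. Suppose that $\Phi=\Phi^N$ takes at most $2^B$ values and that $\hat S^N$ is a function of $(G,Y^N)$. Put*
$$r=\frac1NI(G;Y^N),\qquad \delta=\frac1N\sum_i\mathbb E\,d(S_i,\hat S_i).$$
*Then there are test channels $P_i$, whose input distributions are those of the $X_i$, such that*
$$r\le\frac1N\sum_i\rho(P_i,w_i)+\omega,\qquad \delta\ge\frac1N\sum_i\Delta(P_i,w_i)-\omega,\tag{6}$$
*where $\omega=\omega(B/N)\to0$ as $B/N\to0$. If all $w_i$ equal $w$, then $\langle r,\delta\rangle_\beta\le\psi(w,\beta)+O(\omega)$ for every $\beta$.*

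*Proof.* Let $U_i=(G,\Phi,S^{i-1},Y_{i+1}^N)$. The input $X_i$ is a function of $U_i$ and is independent of $S_i$. By the Csiszár sum identity,
$$\begin{aligned}
I(G;Y^N)&\le\sum_iI(G,\Phi,Y_{i+1}^N;Y_i)\\
&=\sum_i\big[I(U_i;Y_i)-I(Y_{i+1}^N;S_i|G,\Phi,S^{i-1})\big]\\
&=\sum_i\big[I(U_i;Y_i)+H(S_i|U_i)\big]-H(S^N|G,\Phi)\\
&\le\sum_i\big[I(U_i,X_i;Y_i)-I(U_i;S_i|X_i)\big]+B .
\end{aligned}$$
The last step uses $H(S^N|G,\Phi)\ge NH(S)-B$.

Given $(G,\Phi,S^{i-1},Y^N)=(g,\varphi,s^{i-1},y^N)$, the probability of $S_i=s_i$ is proportional to
$$\sum_{s_{i+1}^N}\ \prod_{t\ge i}Q_S(s_t)\,w_t\big(y_t\,|\,f_t(g,s^{t-1},\varphi^{t-1}),s_t\big).$$
This expression does not involve $y^{i-1}$. Thus $S_i-(U_i,Y_i)-\hat S_i$ is a Markov chain, and some function $h_i(U_i,Y_i)$ has expected distortion no larger than that of $\hat S_i$. Let $P_i$ consist of the distribution of $X_i$, the conditional distribution of $U_i$ given $(X_i,S_i)$, and $h_i$.

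Because of the feedback, $U_i-(X_i,S_i)-Y_i$ need not be a Markov chain. However,
$$\begin{aligned}\sum_iH(Y_i|U_i,X_i,S_i)&\ge H(Y^N|G,\Phi,S^N)\\&\ge H(Y^N|G,S^N)-B=\sum_iH(Y_i|X_i,S_i)-B.\end{aligned}$$
Hence $\sum_iI(U_i;Y_i|X_i,S_i)\le B$.

By Pinsker's inequality, the true distribution of $(U_i,X_i,S_i,Y_i)$ and the one defined by $(P_i,w_i)$ are at total variation distance $O(\sqrt{B/N})$ on average over $i$. They have the same $(U_i,X_i,S_i)$-marginal. Entropy on $\mathcal Y$ has a concave modulus of continuity that depends only on $|\mathcal Y|$. Jensen's inequality now gives (6).

If all $w_i=w$, time sharing gives one test channel with $\rho\ge r-\omega\ge-\omega$ and $\Delta\le\delta+\omega$. Mix it with weight $\omega/(\omega+C_0)$ of a test channel having $\rho\ge C_0$. The result has $\rho\ge0$ and loses $O(\omega)$ in each coordinate. ∎

The second lemma is a low-rate version of the positivity theorem of [8], extended to a jammer that sees $V^N$. Write $a=(v,j)\in\mathcal A=\mathcal V\times\mathcal J$.

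**Lemma 2.** *There are codes of length $N$ with $N^4$ messages, using neither state nor feedback, and sets $\mathcal G_N\subseteq\mathcal V^N$ with $Q_V^N(\mathcal G_N)\to1$, with the following property. The average error given $(v^N,j^N)$ tends to zero uniformly over $v^N\in\mathcal G_N$ and $j^N\in\mathcal J^N$.*

*Proof.* The arrays (3) form a compact convex set that misses the subspace of symmetric arrays. Separate the two by a function $\chi(x,x',y)=-\chi(x',x,y)$. Put
$$\bar\chi(x,x',a)=\sum_y\bar W(y|x,a)\chi(x,x',y),\qquad g(x',a)=\frac1{|\mathcal X|}\sum_x\bar\chi(x,x',a).$$
After scaling $\chi$, separation says that $\mathbb E\min_jg(X',V,j)\ge3$ for a uniform $X'$ independent of $V$.

Draw the codewords $x^N(\kappa)$ independently and uniformly. For a given $a^N$, call $\kappa$ *exposed* if it has a partner $\kappa'\ne\kappa$ with
$$\frac1N\sum_i\big[\bar\chi(x_i(\kappa),x_i(\kappa'),a_i)-g(x_i(\kappa'),a_i)\big]<-1 .$$
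For a fixed pair, and conditionally on all codewords other than $x^N(\kappa)$, this event has probability at most $e^{-cN}$ by Hoeffding's inequality, with $c>0$.

Suppose that $2p$ messages are exposed. Delete one message from each cycle of the partner map on these messages. Cycles have length at least two, so $p$ of the remaining messages can be ordered in such a way that no message precedes its partner. Reveal the other codewords first and then these $p$ codewords in order. A union bound shows that the probability of $2p$ exposed messages, for some $a^N$, is at most $|\mathcal A|^NN^{8p}e^{-cpN}$. This tends to zero for a large constant $p$.

Let $\mathcal G_N$ consist of those $v^N$ for which $\frac1N\sum_i\min_jg(x_i(\kappa'),v_i,j)\ge2$ for all $\kappa'$. By Hoeffding's inequality its expected probability tends to one. Fix codebooks with both properties.

The decoder outputs the $\kappa$ for which $\frac1N\sum_i\chi(x_i(\kappa),x_i(\kappa'),Y_i)>0$ for all $\kappa'\ne\kappa$. By antisymmetry there is at most one. If the sent message is not exposed and $v^N\in\mathcal G_N$, each of its statistics has mean at least 1. The average error is therefore at most $2p/N^4+N^4e^{-c'N}$ for some $c'>0$. ∎

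## Appendix B: Proof of the Converses of Theorems 2 and 3

For Theorem 2, every memoryless jammer is admissible. Lemma 1 with $G=M$ and Fano's inequality give $\langle R,D\rangle_\beta\le\psi(w,\beta)$ for all $w$ and $\beta$. Since $\mathcal R(w)$ is compact and convex, it contains a point with $r\ge R$ and $\delta\le D$. This argument does not restrict the lag.

For Theorem 3, take a sequence of codes that timely achieves $(R,D)$, with lags $b_n=o(n)$ and $o(n)$ feedback bits. Fix $0<\Lambda'<\Lambda$.

### A. Schedules

A *schedule* $\pi$ is a finite list of phases $(\tau_1,w_1),\dots,(\tau_p,w_p)$ with $\tau_i>0$ and $w_i\in\mathcal W$. Its duration is $\sum_i\tau_i$ and its cost is $\sum_i\tau_i\ell(w_i)$. The jammer follows $\pi$ by using, for a fraction $\tau_i$ of the block, a cheapest memoryless strategy that induces $w_i$. Phase boundaries are rounded down.

For a schedule of duration at most 1 that ends at time $n_\pi$, set
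$$r_n(\pi)=\frac1nI(M;Y^{n_\pi}),\qquad \delta_n(\pi)=\frac1n\sum_{i\le n_\pi-b_n}\mathbb E\,d(S_i,\hat S_i).$$
These numbers do not depend on the jamming after time $n_\pi$. This is where timeliness is needed. They are bounded, so they have limits $r(\pi)$ and $\delta(\pi)$ along one fixed free ultrafilter on the block lengths. Both limits vanish for the empty schedule.

*(a) If $\pi$ has duration 1 and cost at most $\Lambda'$, then $r(\pi)\ge R$ and $\delta(\pi)\le D$.*

The resulting jamming sequence meets the budget with probability tending to one. Replacing it by a sequence of cost zero otherwise gives an admissible randomized strategy. The claim follows from (2) and Fano's inequality.

*(b) Appending a phase $(\tau,w)$ raises $\langle r(\pi),\delta(\pi)\rangle_\beta$ by at most $\tau\psi(w,\beta)$, for every $\beta$.*

Apply Lemma 1 to the new phase with $G=(M,S^{n_\pi},Y^{n_\pi})$. The increase of $nr_n$ is at most the mutual information between $G$ and the new outputs. Replace the last $b_n$ estimates of the phase by constants. All its estimates are then functions of $G$ and the new outputs, and their total expected distortion differs from the increase of $n\delta_n$ by $O(b_n)$.

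### B. A Random Walk on the Weight

Fix an integer $K\ge2$. For $0\le k\le K$ and $z=(\tau,\lambda)\in[0,\infty)^2$, let
$$A_k(z)=\inf\Big\{\sum_i\tau_i\,\psi(w_i,k/K)\Big\},$$
where the infimum runs over schedules of duration $\tau$ and cost at most $\lambda$. The function $A_k$ is positively homogeneous and subadditive, hence convex. It also satisfies $|A_k(z)|=O(\tau)$ and $A_k(1,\lambda)\le\Psi(\lambda,k/K)$.

Define $F_k^{(0)}=A_k$. Keep $F_0^{(p)}=A_0$ and $F_K^{(p)}=A_K$ for all $p$, and for $0<k<K$ put
$$F_k^{(p+1)}(z)=\inf_{z'+z''=z}\Big\{A_k(z')+\tfrac12F_{k-1}^{(p)}(z'')+\tfrac12F_{k+1}^{(p)}(z'')\Big\},\tag{7}$$
with $z',z''\in[0,\infty)^2$. This describes a jammer that spends $z'$ attacking the objective with weight $k/K$, and then moves $k$ up or down by a fair coin.

Say that $\pi$ *leaves* $z=(\tau,\lambda)$ if it has duration $1-\tau$ and cost at most $\Lambda'-\lambda$. Its deficit is
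$$e_k(\pi)=\langle R-r(\pi),\,D-\delta(\pi)\rangle_{k/K}.$$
We claim that, for all $p$ and $k$,
$$e_k(\pi)\le F_k^{(p)}(z)\quad\text{whenever $\pi$ leaves }z.\tag{8}$$

Let $z=z'+z''$, and let $\pi'$ be a schedule admissible in the definition of $A_k(z')$. The concatenation $\pi\pi'$ leaves $z''$, and (b) gives
$$e_k(\pi)\le\sum_{(\tau_i,w_i)\in\pi'}\tau_i\,\psi(w_i,k/K)+e_k(\pi\pi').\tag{9}$$
For $z''=0$, the last term is nonpositive by (a). This proves (8) for $p=0$, and for $k\in\{0,K\}$.

For the inductive step, the deficit is affine in the weight, so
$$e_k(\pi\pi')=\tfrac12e_{k-1}(\pi\pi')+\tfrac12e_{k+1}(\pi\pi').$$
Bound these two terms by the inductive hypothesis, and take the infimum in (9) over $\pi'$ and over the splitting of $z$. This proves (8).

### C. The Limit Is Biconvex

Averages and infimal convolutions preserve convexity, so every $F_k^{(p)}$ is convex in $z$. The bound $|F^{(p)}_k(z)|=O(\tau)$ holds uniformly in $p$.

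Taking $z''=0$ in (7) gives $F^{(1)}_k\le F^{(0)}_k$. The recursion is monotone, so the iterates decrease to convex limits $F_k\le A_k$. Taking $z'=0$ gives
$$F_k\le\tfrac12(F_{k-1}+F_{k+1}),\qquad 0<k<K.$$

Let $F(\lambda,\beta)$ interpolate the values $F_k(1,\lambda)$ linearly in $\beta$ between the grid points $k/K$. By the last two paragraphs, $F$ is biconvex. It is at most $\Psi$ on the grid, and $\Psi$ is Lipschitz in $\beta$, uniformly in $\lambda$. Thus $F-O(1/K)$ is a biconvex minorant of $\Psi$, and so $F\le\breve\Psi+O(1/K)$.

The empty schedule leaves $(1,\Lambda')$. By (8), $\langle R,D\rangle_\beta\le F(\Lambda',\beta)$ on the grid, and hence for all $\beta$. Letting $K\to\infty$ gives $\langle R,D\rangle_\beta\le\breve\Psi(\Lambda',\beta)$. A finite convex function on $[0,\infty)$ is continuous at $\Lambda>0$, so letting $\Lambda'\uparrow\Lambda$ proves (4). ∎

## Appendix C: Proof of the Direct Parts of Theorems 2 and 3 and of Corollary 1

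Suppose that $R>0$ is at most the right-hand side of Theorem 2. Then $\langle R,D\rangle_\beta$, viewed as a function of $(\lambda,\beta)$, is a biconvex minorant of $\Psi$, so (4) holds. It therefore suffices to prove that (4) implies timely achievability. We first use shared randomness and then remove it.

### A. Choice of Operating Points

**Lemma 3.** *Suppose that $(R,D,\Lambda)$ satisfies (4), where now any $\Lambda>0$ is allowed. For every $T$ there is a rule that chooses $(r_t,\delta_t)\in\mathcal R(w_t)$ as a function of $w_1,\dots,w_t$, such that*
$$\sum_{t=1}^T\ell(w_t)\le T\Lambda\quad\Longrightarrow\quad\sum_{t=1}^Tr_t\ge TR\ \text{ and }\ \sum_{t=1}^T\delta_t\le TD .$$

*Proof.* The function $\breve\Psi(\cdot,\beta)$ is bounded and convex on $[0,\infty)$, hence nonincreasing. Put $E_\beta(\tau,\lambda)=\tau\breve\Psi(\lambda/\tau,\beta)$ for $\tau>0$, and $E_\beta(0,\lambda)=0$. Then $E_\beta$ is subadditive in $(\tau,\lambda)$ and convex in $\beta$.

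Let $R_t=TR-\sum_{i\le t}r_i$, $D_t=TD-\sum_{i\le t}\delta_i$ and $\Lambda_t=T\Lambda-\sum_{i\le t}\ell(w_i)$. As long as $\Lambda_t\ge0$, we maintain
$$\langle R_t,D_t\rangle_\beta\le E_\beta(T-t,\Lambda_t)\quad\text{for all }\beta.\tag{10}$$
For $t=0$ this is (4). If it holds at $t-1$, then subadditivity and $\breve\Psi(\ell(w_t),\beta)\le\psi(w_t,\beta)$ give
$$\inf_\beta\ \max_{(r,\delta)\in\mathcal R(w_t)}\big\{\langle r,\delta\rangle_\beta+E_\beta(T-t,\Lambda_t)-\langle R_{t-1},D_{t-1}\rangle_\beta\big\}\ge0 .$$
The expression is convex in $\beta$ and affine on the compact convex set $\mathcal R(w_t)$. By the minimax theorem [22], a single point $(r_t,\delta_t)$ makes it nonnegative for all $\beta$. This is (10) at time $t$.

At $t=T$, the weights $\beta=0$ and $\beta=1$ give the two conclusions. If $\Lambda_t$ becomes negative, the rule continues arbitrarily. ∎

Fix a small $\epsilon>0$. Since $\breve\Psi$ is bounded and convex in $\lambda$, it is continuous at $\Lambda$ uniformly in $\beta$. Hence there is a $\gamma>0$ such that $(R-\epsilon,\,D+\epsilon,\,\Lambda+\gamma)$ satisfies (4). We use Lemma 3 for this triple.

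### B. Inner Codes

Since $C_0>0$, every point of $\mathcal R(w)$ is a limit of points with positive rate. By Theorem 1, each $(w,r,\delta)\in\Gamma$ therefore has a code for $w$, without feedback and with a whole number of message bits, such that
$$\text{rate}>r-\epsilon,\qquad\text{error}<\epsilon,\qquad\text{distortion}<\delta+\epsilon.\tag{11}$$
We take its rate to be at most $\log|\mathcal Y|$.

For a fixed code, (11) is an open condition on $(w,r,\delta)$. By compactness, there are finitely many codes and an $\eta>0$ with the following property. For each $(w,r,\delta)\in\Gamma$, one of these codes satisfies (11) on every $w'\in\mathcal W$ with $\|w'-w\|\le\eta$.

By concatenating copies, we give all these codes a common length $k\ge1/\epsilon$. The error bound is now read as a bound on the expected fraction of wrong bits. Put $K=k+2$.

### C. A Random Time Scale

Let $L$ be a large constant and let $n$ be a multiple of $K^{L+1}$. At level $\nu$, cut the block into $K^\nu$ equal intervals.

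Call $v^n$ *regular* if, on every interval of level at most $L+1$, its type is within $n^{-1/3}$ of $Q_V$ and it belongs to the corresponding set $\mathcal G_N$ of Lemma 2. The number of such intervals does not depend on $n$, so $V^n$ is regular with probability tending to one. Fix a regular $v^n$ and any $j^n$ of cost at most $n(\Lambda+\gamma/2)$. All estimates below are uniform in these sequences.

Draw $\nu$ uniformly from $\{1,\dots,L\}$. The $T=K^\nu$ intervals of level $\nu$ are the *windows*. Each consists of $K$ *segments* of level $\nu+1$ and length $N=n/K^{\nu+1}$.

Let $q_t$ be the conditional type of $j$ given $v$ in window $t$, and let $w_t=w_{q_t}$. Regularity gives
$$\frac1T\sum_t\ell(w_t)\le\Lambda+\gamma/2+o(1).\tag{12}$$
Let $p_{t,i}$ be the type of $(v,j)$ in segment $i$ of window $t$, and put
$$\theta_t=\sum_{i=1}^K\|p_{t,i}-Q_V\times q_t\|_1 .$$

The types of the nested intervals containing a uniformly random position form a martingale in the Euclidean unit ball. Its increments are orthogonal, so their expected squared norms sum to at most one. Averaging over $\nu$ and applying the Cauchy–Schwarz inequality gives
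$$\mathbb E\,\frac1T\sum_t\theta_t\le K\sqrt{|\mathcal A|/L}+o(1).\tag{13}$$

### D. Encoding and Decoding

The message is first encoded with a binary outer code of length $n_0=\lfloor n\frac kK(R-2\epsilon)\rfloor$ that corrects $\sqrt\epsilon\,n$ errors. By the Gilbert–Varshamov bound, the number of message bits per channel use can approach $R$ as $\epsilon\to0$. Window $t$ is used as follows.

*Segment 1: measurement.* The encoder sends each input letter $N_1$ times, at distinct random positions known to both ends. Here $N_1$ is a constant. At the end of the segment, the receiver feeds back the outputs at these positions.

The encoder now knows the states and the outputs at these positions. For each input letter it forms their empirical joint distribution and divides by $Q_S$. It lets $\hat w_t$ be a nearest point of $\mathcal W$ to the resulting array. Up to $o(1)$ in total variation the positions are independent, so
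$$\mathbb E\big[\|\hat w_t-w_t\|\,\big|\,\nu\big]=O(\theta_t+N_1^{-1/2})+o(1).\tag{14}$$

*Segment 2: announcement.* The encoder applies Lemma 3 to $\hat w_1,\dots,\hat w_t$, obtains $(r_t,\delta_t)$, and selects the inner code for $(\hat w_t,r_t,\delta_t)$. It sends the index of this code by Lemma 2, after adding a shared uniform shift modulo $N^4$. The number of windows is bounded, so all announcements are correct with probability $1-o(1)$.

*Segments $3,\dots,K$: data.* The two ends run $N$ interleaved copies of the inner code. Each of these $k$ segments receives an independent uniform cyclic shift. Copy number $c$ uses the $c$-th shifted position of each segment. This preserves the order of time within every copy, so strictly causal observation suffices.

Each copy carries the next unsent bits of the outer codeword, padded with zeros if necessary and added to fresh shared uniform bits. At the end of the window, the receiver applies the inner decoders and estimators. States in the first two segments are estimated arbitrarily.

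The lag is at most $n/K\le\epsilon n$. We allow feedback at the end of the first segment of every window of every level. This fixes the alphabets $\mathcal F_i$ in advance and uses a number of bits that does not depend on $n$.

### E. Error Analysis

By (13) and (14), we can choose $L$ and $N_1$ so that, for large $n$,
$$\mathbb E\,\frac1T\sum_t\big(\theta_t+\|\hat w_t-w_t\|\big)\le\epsilon\min\{1,\eta,\gamma\}.\tag{15}$$
Since $\ell$ is Lipschitz, (12), (15) and Markov's inequality show that $\frac1T\sum_t\ell(\hat w_t)\le\Lambda+\gamma$ with probability $1-O(\epsilon)$. On this event, Lemma 3 gives
$$\frac1T\sum_tr_t\ge R-\epsilon,\qquad\frac1T\sum_t\delta_t\le D+\epsilon .$$
In particular, by (11), all $n_0$ outer bits are then sent.

Condition on $\nu$ and on everything that happens before segment 3 of window $t$. Each copy has a uniform message. It meets independent letters $(v,j)$ with distributions $p_{t,3},\dots,p_{t,K}$, and its states are drawn independently from $Q_{S|V}$. Its joint distribution is thus within total variation distance $\theta_t$ of a run on the memoryless channel $w_t$.

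Put $\xi_t=\theta_t+\mathbb 1\{\|\hat w_t-w_t\|>\eta\}$, and suppose that the announcements are correct. Per channel use, the copy then has expected distortion at most $\delta_t+\epsilon+O(\xi_t)$, and $O(\epsilon+\xi_t)$ expected wrong bits. By (15), the expected average of the $\xi_t$ is $O(\epsilon)$.

The first two segments occupy a fraction $2/K\le2\epsilon$ of the block. Altogether, the expected distortion is at most $D+O(\epsilon)$, and the expected number of wrong or missing outer bits is $O(\epsilon n)$. By Markov's inequality, the outer decoder fails with probability $O(\sqrt\epsilon)$. These bounds hold for every message.

### F. Removal of the Shared Randomness

Let $N_0=\lceil\sqrt n\rceil$, and draw $N_0^4\ge n^2$ independent realizations of the shared randomness. There are only exponentially many triples $(m,v^n,j^n)$. By Hoeffding's inequality, some such list keeps both bounds within $\epsilon$ for all the triples considered above, when the realization is chosen uniformly from the list [9].

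For the average error criterion, take the index of the realization as an additional part of the message. Send it in a prefix of length $N_0$ by Lemma 2. It is independent of the jamming sequence, and it is decoded correctly with probability $1-o(1)$.

For the maximal error criterion, assume $H(S|V)>0$. By the leftover hash lemma [23, Chapter 17], some function of $S^{N_0}$ with $N_0^4$ values is, up to $o(1)$ in total variation, uniform and independent of $V^{N_0}$. The encoder idles for $N_0$ slots, uses this function of the observed states as the index, and sends it in the prefix.

In both cases the code is deterministic. The prefix and the rounding of $n$ add $o(n)$ slots. Hence an admissible jammer spends at most $n(\Lambda+\gamma/2)$ on the main block, as was assumed. Averaging over $V^n$ and letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Achievability.* Use the construction of Appendix C with $\Gamma$ replaced by the compact set $\mathcal W\times\{(R,D)\}$, and with $(r_t,\delta_t)=(R,D)$ in every window. The inner codes are the noncausal codes given by the hypothesis. Passing to a random subset of messages gives them a whole number of message bits. The encoder knows in advance the states at the $k$ positions of each copy, so it can run these codes. The analysis is unchanged, including the claims of Corollary 1.

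*Converse.* Fix $w\in\mathcal W$ and scale $d$ so that $d_{\max}\le1$. The corresponding memoryless jammer is admissible, so $(R,D)$ is achievable on $w$ with the link. We show that the link can be removed.

Take a code satisfying (2) with $B\le\epsilon n$, and put $\zeta=\sqrt\epsilon$. Let $\bar d(m,s^n)$ be its conditional expected distortion. Call $y^n$ *good* for $(m,s^n)$ if it is decoded to $m$ with distortion at most $\bar d(m,s^n)+\zeta$.

By Markov's inequality, the distortion condition has conditional probability at least $\zeta/2$. The conditional error is at most $\zeta/4$ outside a set of pairs $(m,s^n)$ of probability at most $4\zeta$. For all other pairs, the good set has conditional probability at least $\zeta/4$. Some feedback transcript $\varphi$ then satisfies
$$w^n\big(\text{good set}\,\big|\,x^n(m,s^n,\varphi),\,s^n\big)\ge2^{-\epsilon n}\zeta/4 .$$

The new encoder sends this $x^n$ without feedback. We use the blowing-up inequality [24]. For a product measure and a set of measure $p$, the Hamming distance to the set exceeds $tn+\sqrt{(n/2)\ln(1/p)}$ with probability at most $e^{-2nt^2}$. Hence, with probability $1-o(1)$, the output is within distance $\zeta n$ of a good sequence.

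The receiver applies the old decoder and estimator to every sequence within that distance of its output. This gives at most $2^{\xi n}$ candidates $(\hat m,\hat s^n)$, where $\xi=h_b(\zeta)+\zeta\log|\mathcal Y|$ and $h_b$ is the binary entropy function.

The encoder appends a random hash of $m$ with $\lceil2\xi n\rceil$ bits, and the states at $\lceil\sqrt\xi\,n\rceil$ independent uniform positions. Since $C_0>0$, this takes $O(\sqrt\xi\,n)$ further channel uses. With probability $1-o(1)$, the hash excludes all candidates with $\hat m\ne m$. By Hoeffding's inequality, the sample also estimates the distortion of every candidate within $\xi^{1/4}$, with probability $1-o(1)$.

The receiver outputs the surviving candidate with the least sampled distortion. Outside an event of probability $4\zeta+o(1)$, the message is correct and the distortion on the first $n$ states is at most $\bar d(m,s^n)+\zeta+2\xi^{1/4}$. Fix a hash and a set of positions for which this probability bound holds. Letting $\epsilon\to0$ shows that $(R,D)$ is achievable on $w$ without feedback. ∎
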